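\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\begin{document}
\title{An $n^{-5s/(4s+d)}$ Limit to Welfare Analysis via\\ Polynomial Marginal Treatment Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider treatment choice from data with endogenous selection. Both marginal treatment response functions are polynomials of degree at most $K-1$, where $K\geq3$, and the propensity score is an unknown $s$-H\"older function of $d$ exogenous variables with a bounded density. Outcomes are bounded, the instrument satisfies a rank condition, and each response function has a nonzero slope at a specified endpoint. For any countable VC class of policies that includes treating everyone and treating no one, we show that the minimax regret is at least of order $n^{-1/2}\vee n^{-5s/(4s+d)}$. An empirical welfare maximization rule attains this bound if $s\geq d/6$, if $s\leq1$, or if the distribution of the exogenous variables is known. Root-$n$ regret is thus possible exactly when $s\geq d/6$, although the marginal treatment effect curve is not root-$n$ estimable for any $s<d/4$. The lower bound hides skewness in the propensity score by a telescoping construction over order $\log n$ scales.
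\begin{description}
\item {\bf Keywords:} empirical welfare maximization, generated regressors, lower bounds, marginal treatment effects, minimax regret
\item {\bf JEL Codes:} C14, C21, C44
\end{description}
\end{abstract}

\section{Introduction}

A policy maker who learns from data on self-selected treatments has to correct for the selection. \citet{su} show that the marginal treatment effect (MTE) provides such a correction, because the welfare of every assignment rule is a linear functional of the integrated MTE. For a polynomial MTE, they bound the regret of empirical welfare maximization (EWM) by $\psi_n^{-1}\vee n^{-1/2}$, where $\psi_n^{-1}$ is the rate at which the propensity score is estimated. If that score has smoothness $s$ in $d$ variables and is estimated by local polynomials, the bound is $n^{-s/(2s+d)}$ up to logarithms. How much of this loss is unavoidable?

The theory of smooth functionals suggests an answer. For quadratic and cubic integral functionals, and for many causal parameters, the optimal rate is $n^{-1/2}\vee n^{-4s/(4s+d)}$, with an elbow at $s=d/4$. In this paper, we show that welfare analysis under selection on unobservables leads to a different rate,
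\begin{equation}\label{eq:rate}
r_n=n^{-1/2}\vee n^{-5s/(4s+d)},
\end{equation}
with an elbow at $s=d/6$.

We take both marginal treatment response functions to be polynomials, as in \citet{bmw}, with quadratic terms allowed. We assume bounded outcomes, a bounded design density, a rank condition, and a nonzero slope of each response function at one endpoint. The policy class is any countable VC class that contains the two constant policies. Theorem \ref{thm:lower}, the main result, shows for every $s>0$ that no rule has worst case regret of smaller order than $r_n$. This remains so if the distribution of the exogenous variables is known. Theorem \ref{thm:upper} gives an EWM rule that attains $r_n$ if $s\geq d/6$, if $s\leq1$, or if that distribution is known. For a Lipschitz propensity score in six variables, the three rates just mentioned are $n^{-1/8}$, $n^{-2/5}$, and $n^{-1/2}$. In ten variables, they are $n^{-1/12}$, $n^{-2/7}$, and $n^{-5/14}$.

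The source of the exponent is as follows. Undetected variance in the propensity score distorts the treated and the untreated outcome regressions in proportion to their curvatures. A suitable contrast of the two is therefore free of it, and the first obstacle that remains is undetected skewness. A calculation at a single scale would then suggest the rate $n^{-6s/(6s+d)}$, but this is too optimistic. More skewness can be hidden by correlating the level of the score at a coarse scale with its variance at a fine scale. Such a correlation leaves a trace in pairs of neighboring observations. We cancel the trace with another correlation, cancel the trace of that one with a third, and continue until the coarse and the fine scales meet.

Two limits on the scope should be noted. First, our model is a submodel of that of \citet[Section 5.2.2]{su}, who restrict only the difference of the two response functions. The lower bound carries over to their model, but the upper bound uses the additional structure. Indeed, Proposition \ref{prop:classical} shows that the classical lower bound returns when the slope condition is dropped. Second, if $1<s<d/6$ and the design density is unknown, we prove the lower bound but no matching upper bound.

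{\bf Relation to the Literature:}
This paper belongs to the literature on statistical treatment choice \citep{manski,kt,aw} and its combination with the MTE \citep{bm,hv}. Following \citet{su}, \citet{liu} studies policies that act on the instrument, and \citet{burgh} study risk-averse planners. The minimax lower bound of \citet{burgh} holds with the treatment effects known, and so does not measure the cost of the first stage. Upper bounds for regression on generated regressors are given by \citet{mrs} and \citet{wu}; the latter leave minimax lower bounds in their setting for future work.

The exponent $4s/(4s+d)$ goes back to \citet{br}, \citet{birge}, and \citet{kp}, and appears for causal parameters in \citet{robins08,robins09}. Our lower bound uses the method of testing between two mixtures, as that literature does. We borrow bounded variables with Gaussian moments from \citet{wang} and designs with gaps from \citet{shen}. To our knowledge, the telescoping prior and the exponent in \eqref{eq:rate} are new. Our estimator uses projection $U$-statistics as in \citet{robins08}, and is related to higher-order orthogonal moments \citep{msz,jms,bjnw}. \citet{dobriban} also combine two scales, for the purpose of variance estimation. For that problem, \citet{aronow} show that a rough unknown design rules out the classical rate in part of the range $s>1$. The same may happen in the case that we leave open.

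{\bf Organization:}
Section \ref{sec:model} sets up the model. Section \ref{sec:main} states and proves the lower bound. Section \ref{sec:ewm} constructs a rule that attains it and compares it with the classical rate. Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{The model}\label{sec:model}

We observe $n$ independent copies of $(Y,D,Z)$, generated by
$$
Y=DY_1+(1-D)Y_0,\qquad D=1\{\nu(Z)\geq U\},\qquad U\mid Z\sim\text{Uniform}(0,1).
$$
Here $Z=(Z_0',X')'\in[0,1]^d$. The excluded instrument $Z_0$ has at least one coordinate, and the covariate vector $X$ may be empty. The exclusion restriction is $E[Y_j\mid Z,U]=m_j(U,X)$ for $j=0,1$. The functions $m_j$ are the marginal treatment responses, and $MTE=m_1-m_0$. By \citet[Theorem 1]{su}, treating the individuals with $Z\in G$ yields the welfare
\begin{equation}\label{eq:welfare}
W(G)=E[Y_0]+E[1\{Z\in G\}\tau(X)],\qquad \tau(x)=\int_0^1MTE(u,x)du.
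\end{equation}

For $s>0$, let $\underline s=\lceil s\rceil-1$. The norm $\|f\|_{\mathcal C^s}$ on $[0,1]^d$ is the sum of the sup norms of the derivatives of order at most $\underline s$ and the H\"older constants, with exponent $s-\underline s$, of the derivatives of order $\underline s$. Fix an integer $K\geq2$ and a constant $\bar C$, and write $\phi(u,x)=(1,x')'\otimes(1,u,\ldots,u^{5K})'$.

\begin{assumption}[Data Generating Processes]\label{assn:dgp}
The class $\mathcal P$ consists of all distributions as above such that
\begin{enumerate}
\item[(i)] $|Y_j|\leq\bar C$ and $m_j(u,x)=x'\beta_j+\mu_j(u)$, where $\mu_j$ is a polynomial of degree at most $K-1$, and the vector $\theta$ of all coefficients of $(m_0,m_1)$ satisfies $\|\theta\|\leq\bar C$;
\item[(ii)] $\|\nu\|_{\mathcal C^s}\leq\bar C$, and $Z$ has a Lebesgue density bounded by $\bar C$;
\item[(iii)] $\lambda_{\min}\left(E[\phi(\nu(Z),X)\phi(\nu(Z),X)']\right)\geq1/\bar C$; and
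\item[(iv)] $|\mu_1'(0)|\geq1/\bar C$ and $|\mu_0'(1)|\geq1/\bar C$.
\end{enumerate}
\end{assumption}

Part (i) implies the polynomial MTE of \citet[Section 5.2.2]{su}. Part (ii) requires neither smoothness nor positivity of the density. Part (iii) strengthens their eigenvalue condition, and holds for some $\bar C$ whenever $(\nu(Z),X)$ has a joint density. Part (iv) says that there is selection on unobservables in both potential outcomes. It does not require selection on gains, since the MTE may be constant.

\begin{assumption}[Policies]\label{assn:policy}
$\mathcal G$ is a countable class of Borel subsets of $[0,1]^d$. It has VC dimension $v<\infty$ and contains $\emptyset$ and $[0,1]^d$.
\end{assumption}

The minimax regret is
$$
R_n=\inf_{\hat G}\sup_{P\in\mathcal P}E_{P^n}\Big[\sup_{G\in\mathcal G}W(G)-W(\hat G)\Big],
$$
where the infimum is over all rules, possibly randomized, with values in $\mathcal G$. Let $R_n^\circ\leq R_n$ be the same quantity when the rule may also depend on the true distribution of $Z$.

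We will use the identity
\begin{equation}\label{eq:g}
E[1\{D=j\}(Y-X'\beta_j)\mid Z]=g_j(\nu(Z)),\qquad g_1(u)=\int_0^u\mu_1,\quad g_0(u)=\int_u^1\mu_0.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $(d,s,K,\bar C,v)$ and may change from line to line. For a polynomial $f$, we write $\|f\|$ for the sum of the absolute values of its coefficients.

\section{The main result}\label{sec:main}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $s>0$ and $K\geq3$. Suppose that Assumptions \ref{assn:dgp} and \ref{assn:policy} hold with $\bar C\geq C_0$, where $C_0$ depends only on $(d,s,K)$. Then, for all large $n$,
$$
R_n\geq R_n^\circ\geq c\left(n^{-1/2}\vee n^{-5s/(4s+d)}\right).
$$
For $K=2$, the same holds with $cn^{-1/2}$ on the right.
\end{theorem}

\begin{proof}
{\it Step 1: Reduction to testing.}
All distributions in this proof have the following form. The vector $Z$ is uniform on a closed set $S\subset[0,1]^d$ of volume at least $1/2$. Given $(Z,U)$, the outcome $Y_j$ is Bernoulli with mean $\mu_j(U)\in[1/4,3/4]$. The propensity score is $\nu=\nu_0+t$, where $\nu_0(z)=(1+z_1)/3$ and $z_1$ is the first coordinate of the instrument. By Lemma \ref{lem:admissible}, if $\|t\|_{\mathcal C^s}$ is below a small constant, then $1/4\leq\nu\leq3/4$ and Assumption \ref{assn:dgp} (ii)--(iii) hold. Each value of $(Y,D)$ then has conditional probability at least $1/16$.

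Take two priors on such distributions with the same $S$, one with $\tau\equiv\tau_0>0$ and the other with $\tau\equiv-\tau_0$. Let $\hat p$ be the probability of the set $\hat G$ under the law of $Z$. By \eqref{eq:welfare}, the regret is $\tau_0(1-\hat p)$ under the first prior and $\tau_0\hat p$ under the second. Let $H^2=\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$, where $Q_\pm$ are the two mixture laws of the sample. Their total variation distance is at most $H$, and hence
\begin{equation}\label{eq:testing}
H^2\leq1/4\quad\Longrightarrow\quad R_n^\circ\geq\tau_0/4.
\end{equation}
The choice $S=[0,1]^d$, $t=0$, $\mu_0(u)=\frac12-\frac14(u-\frac12)$, and $\mu_1(u)=\frac12+\frac14(u-\frac12)\pm\tau_0$ gives $H^2\leq Cn\tau_0^2$. Thus $R_n^\circ\geq cn^{-1/2}$ for every $K\geq2$. From now on, $K\geq3$ and $\sigma=s/d<1/6$.

\medskip
{\it Step 2: A path of response functions.}
For $|\lambda|\leq1/6$, let
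$$
\mu_1(u)=\frac12+\frac14\Big(u+\frac{u^2}2-\frac23+\lambda\Big),\qquad
\mu_0(u)=\frac12-\frac14\Big(\frac{u^2}2-\frac16+\lambda\Big).
$$
These functions take values in $[1/4,3/4]$, satisfy Assumption \ref{assn:dgp} (i) and (iv), and give $\tau\equiv\lambda/2$. We have $g_1''=(1+u)/4$, $g_0''=u/4$, $\partial_\lambda g_1=u/4$, and $\partial_\lambda g_0=(u-1)/4$. Given $\nu(Z)=u$, the probabilities $p_\lambda(o\mid u)$ of the four values $o$ of $(Y,D)$ are $g_1$, $u-g_1$, $g_0$, and $1-u-g_0$. Each of them therefore satisfies
\begin{equation}\label{eq:pde}
\partial_\lambda p_\lambda=(\partial_u^2-\partial_u^3)p_\lambda.
\end{equation}
For a single observation, an increase in $\lambda$ can thus be offset by removing variance from $\nu$ and adding skewness to it. We next build a prior for which the offset also works for most groups of neighboring observations.

\medskip
{\it Step 3: The design and the prior.}
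Let $h=1/\lceil n^{1/d}\rceil$, and let $J\geq0$ be the largest integer with $2^{5Jd}\leq n^{(1-6\sigma)/(1+4\sigma)}$. For $\ell=0,\ldots,J$, let $\mathcal A_\ell$ and $\mathcal B_\ell$ be the partitions of $[0,1]^d$ into cubes of side $h2^{-3\ell}$ and $h2^{2\ell-5J}$, respectively. In the list
\begin{equation}\label{eq:list}
\mathcal A_0,\ \mathcal A_1,\ \ldots,\ \mathcal A_J=\mathcal B_J,\ \ldots,\ \mathcal B_1,\ \mathcal B_0,
\end{equation}
each partition refines the preceding ones. Define the \emph{margin} of $\mathcal A_\ell$ or $\mathcal B_\ell$ as $2^{-\ell/3}/(40d)$ times its side. Let $S$ be the set of points whose distance from the boundaries of the cubes of each partition is at least the margin of that partition. The complement of $S$ has volume at most $\sum_{\ell\geq0}2^{-\ell/3}/10<1/2$.

For a small constant $c_0\leq1$, let $a_\ell$ and $b_\ell$ be $c_0$ times the $s$-th powers of the margins of $\mathcal A_\ell$ and $\mathcal B_\ell$. Along \eqref{eq:list}, these amplitudes decrease by a factor of at least $2^{5s/3}$ at every step, apart from the tie $a_J=b_J$. Moreover,
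\begin{equation}\label{eq:rho}
\rho\equiv a_\ell b_\ell^2=c_0^3(40d)^{-3s}(h^32^{-10J})^s\asymp n^{-5\sigma/(1+4\sigma)}
\end{equation}
does not depend on $\ell$.

Let $m=\lceil2+1/\sigma\rceil$. Gauss--Hermite quadrature gives a law on a bounded interval $[-\Gamma,\Gamma]$, with $\Gamma\geq1$, whose first $m$ moments are those of $N(0,1)$. Let $\gamma_\ell$ and $\gamma_\ell'$ be random step functions on $\mathcal A_\ell$, and let $\gamma_\ell''$ be a random step function on $\mathcal B_\ell$. All their values, over all cubes and all $\ell$, are independent draws from this law.

Set $\varepsilon=c_1\rho$ for a constant $c_1\leq1/(24\Gamma)$. For $|\lambda|\leq\varepsilon$, put
$$
\kappa_\ell=3\ \ (\ell<J),\qquad \kappa_J=2,\qquad \varrho_\ell=8\Gamma\kappa_\ell\lambda/\rho\in[-1,1],
$$
and define
\begin{align*}
\xi_\ell&=a_\ell\gamma_\ell,&
\eta_\ell&=\frac{b_\ell^2}{8\Gamma}\Big(\varrho_\ell\gamma_\ell+\sqrt{1-\varrho_\ell^2}\,\gamma_\ell'\Big),\qquad \eta_{-1}\equiv2\lambda,\\
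V_\ell&=b_\ell^2+\eta_\ell-\eta_{\ell-1},&
t&=\sum_{\ell=0}^J\Big(\xi_\ell+\sqrt{V_\ell}\,\gamma_\ell''\Big).
\end{align*}
Both $|\eta_\ell|$ and $|\eta_{\ell-1}|$ are at most $b_\ell^2/4$. Hence $V_\ell$ lies in $[b_\ell^2/2,3b_\ell^2/2]$, and it is constant on the cubes of $\mathcal B_\ell$. On each cube of $\mathcal A_\ell$, the variances of $\xi_\ell$ and $\eta_\ell$ do not depend on $\lambda$, and their covariance is $\kappa_\ell\lambda$. For $0\leq\ell<J$, the role of $\eta_\ell$ is to move variance from the scale $\mathcal B_{\ell+1}$ to the scale $\mathcal B_\ell$.

Let $z,z'\in S$. If no partition separates them, then $t(z)=t(z')$. Otherwise, consider the first partition in \eqref{eq:list} that does. Its margin is at most $\|z-z'\|$. The summands of $t$ attached to earlier partitions agree at $z$ and $z'$, and each of the others is bounded by $2\Gamma$ times its amplitude. Summing geometric series gives
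$$
|t(z)-t(z')|\leq Cc_0\|z-z'\|^s\qquad\text{and}\qquad|t(z)|\leq Cc_0h^s.
$$
Fix $c_0$ small enough. Then $|t|\leq n^{-\sigma}$ on $S$, and by Lemma \ref{lem:admissible} every realization of $t$ on $S$ extends to a function that is admissible in Step 1. Together with Step 2, this defines a prior on $\mathcal P$ for each $|\lambda|\leq\varepsilon$. We write $E_\lambda$ for expectation under it.

\medskip
{\it Step 4: The cancellation.}
Fix points $z^1,\ldots,z^N\in S$ in one cube of $\mathcal A_0$, and put $t_i=t(z^i)$. Write $\partial_i=\partial/\partial t_i$, and $\partial_A=\sum_{i:z^i\in A}\partial_i$ for a cube $A$. Define
$$
T_{\ell,k}=\sum_{A\in\mathcal A_\ell}\ \sum_{B\in\mathcal B_k,\,B\subset A}\partial_A\partial_B^2,\qquad
\mathcal T=\frac32\sum_{\ell<J}(T_{\ell,\ell}-T_{\ell,\ell+1})+T_{J,J}-\sum_{B\in\mathcal B_0}\partial_B^2.
$$
We claim that every polynomial $f(t_1,\ldots,t_N)$ of total degree at most $m$ satisfies
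\begin{equation}\label{eq:generator}
\frac d{d\lambda}E_\lambda f=E_\lambda\mathcal Tf.
\end{equation}

Let $\mathsf Kf$ be the expectation of $f$ over the $\gamma''_\ell$ alone. It is a polynomial of degree at most $m$ in the values of the $\xi_\ell$ and the $V_\ell$, and it is the same polynomial as for Gaussian $\gamma_\ell''$. Its derivative with respect to the value of $\xi_\ell$ on $A$ is $\mathsf K\partial_Af$. By the heat equation, its derivative with respect to the value of $V_\ell$ on $B$ is $\frac12\mathsf K\partial_B^2f$.

Now substitute $V_\ell=b_\ell^2+\eta_\ell-\eta_{\ell-1}$. The result has degree at most $m$ in the values of the $\gamma_\ell$ and $\gamma_\ell'$, so its expectation is also the Gaussian one. The derivative of a Gaussian expectation with respect to an off-diagonal covariance is the expectation of the corresponding mixed second derivative \citep{price}. The covariance $\kappa_\ell\lambda$ therefore contributes $\frac12\kappa_\ell(T_{\ell,\ell}-T_{\ell,\ell+1})$ for $\ell<J$, and $\frac12\kappa_JT_{J,J}$ for $\ell=J$. The term $\eta_{-1}=2\lambda$ contributes $-\sum_{B\in\mathcal B_0}\partial_B^2$. This proves \eqref{eq:generator}.

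For a partition $\mathcal A$, let $\Phi(\mathcal A)=\sum\partial_i\partial_{i'}^2$ and $\Psi(\mathcal A)=\sum\partial_i\partial_{i'}$. Both sums run over the ordered pairs $i\neq i'$ whose points share a cube of $\mathcal A$. Sorting the terms of $T_{\ell,k}$ according to which indices coincide gives
$$
T_{\ell,k}=\sum_i\partial_i^3+\Phi(\mathcal A_\ell)+2\Phi(\mathcal B_k)+T^\circ_{\ell,k},
$$
where $T^\circ_{\ell,k}$ collects the terms with three distinct indices. In $\mathcal T$, the terms $\Phi(\mathcal A_\ell)$ with $\ell<J$ cancel. Since $\mathcal A_J=\mathcal B_J$, the remaining $\Phi$ terms telescope:
$$
3\sum_{\ell<J}\big(\Phi(\mathcal B_\ell)-\Phi(\mathcal B_{\ell+1})\big)+3\Phi(\mathcal B_J)=3\Phi(\mathcal B_0).
$$
With $\mathcal D=\sum_i(\partial_i^2-\partial_i^3)$, we obtain
\begin{equation}\label{eq:cancel}
\mathcal D+\mathcal T=3\Phi(\mathcal B_0)-\Psi(\mathcal B_0)+\frac32\sum_{\ell<J}(T^\circ_{\ell,\ell}-T^\circ_{\ell,\ell+1})+T^\circ_{J,J}.
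\end{equation}

Let $I$ indicate that two of the points share a cube of $\mathcal B_0$. Let $I_\ell$ indicate that three of the points share a cube of $\mathcal A_\ell$ and that two of these three share a cube of $\mathcal B_{\min\{\ell+1,J\}}$. The first two terms in \eqref{eq:cancel} vanish unless $I=1$, and the terms with first index $\ell$ vanish unless $I_\ell=1$. Put $\Lambda=I+\sum_{\ell=0}^JI_\ell$.

\medskip
{\it Step 5: The distance between the mixtures.}
Condition on $Z_1,\ldots,Z_n$. Under each mixture, the responses in different cubes of $\mathcal A_0$ are independent. In a cube with $N\geq1$ sample points, the responses $o=(o_1,\ldots,o_N)$ have probability
$$
q_\lambda(o)=E_\lambda\mathcal L_\lambda\geq16^{-N},\qquad
\mathcal L_\lambda(t_1,\ldots,t_N)=\prod_{i=1}^Np_\lambda\big(o_i\mid\nu_0(z^i)+t_i\big).
$$
By \eqref{eq:pde}, $\partial_\lambda\mathcal L_\lambda=\mathcal D\mathcal L_\lambda$. The polynomial $\mathcal L_\lambda$ is at most cubic in each variable, and $\|\mathcal L_\lambda\|+\|\partial_\lambda\mathcal L_\lambda\|\leq C^N$. On such polynomials, each $\partial_i$ increases $\|\cdot\|$ by a factor of at most three.

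Let $f_\lambda$ be the part of $\mathcal L_\lambda$ of total degree at most $m$. By \eqref{eq:generator},
$$
\frac d{d\lambda}E_\lambda f_\lambda=E_\lambda[(\mathcal D+\mathcal T)f_\lambda]+E_\lambda[(\mathcal D-\partial_\lambda)(\mathcal L_\lambda-f_\lambda)].
$$
Each operator on the right of \eqref{eq:cancel} has at most $N^3$ terms, so the first expectation is at most $C^N\Lambda$ in absolute value. The polynomials $(\mathcal D-\partial_\lambda)(\mathcal L_\lambda-f_\lambda)$ and $\mathcal L_\lambda-f_\lambda$ contain only monomials of degree at least $m-2$. Their values are thus bounded by $C^Nn^{-\sigma(m-2)}\leq C^N/n$. Integrating over $\lambda$ gives
$$
|q_\varepsilon(o)-q_{-\varepsilon}(o)|\leq C^N(\varepsilon\Lambda+1/n).
$$
The squared Hellinger distance within the cube is therefore at most $C^N(\varepsilon^2\Lambda^2+n^{-2})$.

It remains to average over the design. The density of $Z$ is at most two and $nh^d\leq1$, so $E[C^N]$ is bounded. Apply a union bound over pairs and over triples of observations, and use the same binomial bound for the other observations. This gives
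\begin{align*}
E[C^NI]&\leq C'n^2\,h^d\,(h2^{-5J})^d\leq C'2^{-5Jd},\\
E[C^NI_\ell]&\leq C'n^3\,h^d\,(h2^{-3\ell})^d\,(h2^{2\ell+2-5J})^d\leq C''2^{-5Jd}2^{-\ell d}.
\end{align*}
We have $\Lambda^2\leq2I+2\sum_\ell(\ell+1)^2I_\ell$, and $\sum_{\ell\geq0}(\ell+1)^22^{-\ell d}$ is finite. Squared Hellinger distance is subadditive over independent components, and $\mathcal A_0$ has at most $2^dn$ cubes. Therefore
$$
H^2\leq Cn\varepsilon^22^{-5Jd}+C/n\leq Cc_1^2+C/n,
$$
by \eqref{eq:rho} and the choice of $J$. For small $c_1$ and large $n$, \eqref{eq:testing} applies with $\tau_0=\varepsilon/2$. It yields $R_n^\circ\geq\varepsilon/8\geq cn^{-5s/(4s+d)}$.
\end{proof}

The scales in Step 3 meet two requirements. The product $a_\ell b_\ell^2$ stays constant, so that every link can carry the same covariance. At the same time, the triples that could expose link $\ell$ become geometrically rarer as $\ell$ grows. This is why order $\log n$ scales cost no logarithmic factor. Since the two mixtures have average treatment effects $\pm\varepsilon/2$, the same lower bound holds for estimating that effect.

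\section{Applications to empirical welfare maximization}\label{sec:ewm}

Given an estimator $\hat\tau$ of $\tau$, the hybrid EWM rule of \citet{su} is
$$
\hat G_{hybrid}\in\arg\max_{G\in\mathcal G}E_n[1\{Z\in G\}\hat\tau(X)],
$$
where $E_n$ is the sample average. Section \ref{sec:attain} constructs an estimator for which this rule attains the lower bound. It uses $s$ and $\bar C$, and it is designed to establish the rate rather than for use in small samples. Section \ref{sec:classical} shows where the classical rate still binds.

\subsection{A rule that attains the bound}\label{sec:attain}

\begin{assumption}[Scope of the Upper Bound]\label{assn:scope}
At least one of the following holds: (a) $s\geq d/6$; (b) $s\leq1$; (c) the distribution of $Z$ is known; (d) $K=2$.
\end{assumption}

The H\"older classes are nested up to a change of $\bar C$, so we may replace $s$ by $\min\{s,d/6\}$. Let $\sigma=s/d\leq1/6$. We use a coarse and a fine partition of $[0,1]^d$ into
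$$
k_1=\lfloor n^{1/d}\rfloor^d\qquad\text{and}\qquad k_2=k_1\big\lceil n^{(1-6\sigma)/(d+4s)}\big\rceil^d
$$
congruent cubes, except that we take $k_2=k_1$ if $K=2$. Put $\delta_i=k_i^{-\sigma}$. For $K\geq3$,
\begin{equation}\label{eq:tuning}
r_n\asymp\delta_1\delta_2^2\asymp\sqrt{k_2}/n,\qquad c\delta_1^5\leq r_n\leq C\delta_1^3.
\end{equation}

For $i=1,2$, let $A_i(z)$ be the cube of partition $i$ that contains $z$. Let $\pi_i(z)$ be the vector of monomials of degree at most $\underline s$ in the coordinates that rescale $A_i(z)$ to $[0,1]^d$. Define
$$
\Sigma_i(z)=k_iE[\pi_i(Z)\pi_i(Z)'1\{Z\in A_i(z)\}],\qquad\Delta_i(z)=\det\Sigma_i(z).
$$
The matrix $\Sigma_i$ is bounded, and it is invertible on each cube of positive probability. The orthogonal projection $\Pi_i$ onto piecewise polynomials of degree at most $\underline s$, in $L^2$ of the law of $Z$, has the kernel
$$
\Pi_i(z,\tilde z)=k_i\pi_i(z)'\Sigma_i(z)^{-1}\pi_i(\tilde z)1\{\tilde z\in A_i(z)\}.
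$$
Let $\bar\nu=\Pi_1\nu$, $\zeta=\nu-\bar\nu$, and $\omega=\Delta_1^{10K}\Delta_2$. The weight $\omega$ clears all matrix inverses from the moments below.

Let $\Theta$ be the compact set of coefficient vectors with norm at most $\bar C$ that satisfy Assumption \ref{assn:dgp} (iv). For a candidate $\tilde\theta\in\Theta$, define $\tilde g_j$ as in \eqref{eq:g}, and let $c_{jk}(u)=\tilde g_j^{(k)}(u)/k!$. When no argument is shown, $c_{jk}$ is evaluated at $\bar\nu(Z)$. For $j=0,1$, define the following functions of $Z$:
\begin{align}
N_j&=E\big[1\{D=j\}(Y-X'\tilde\beta_j)-c_{j0}-c_{j1}(D-\bar\nu)\mid Z\big],\notag\\
F_j&=c_{12}^3N_j-c_{12}^3c_{j2}\,\zeta\,\Pi_2\zeta-c_{12}^2c_{j3}\,\zeta\,\Pi_2N_1-(c_{12}c_{j4}-c_{13}c_{j3})\,N_1\,\Pi_2N_1,\label{eq:F}\\
F_*&=c_{02}F_1-c_{12}F_0.\notag
\end{align}
At the true parameter, $N_1$ is approximately $c_{12}\zeta^2$. The outcome of a single observation thus measures $\zeta^2$, and close pairs suffice to remove the terms in $\zeta^2$, $\zeta^3$, and $\zeta^4$ from $N_j$. The largest projection error is that of $\zeta\,\Pi_2\zeta$, and this term cancels in $F_*$.

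With $\bar\phi=\phi(\bar\nu(Z),X)$, consider the moments
$$
M_1(\tilde\theta)=\big(E[\omega\bar\phi N_j]\big)_{j=0,1},\qquad
M_2(\tilde\theta)=\big(E[\omega\bar\phi F_j]\big)_{j=0,1},\qquad
M_3(\tilde\theta)=E[\omega\bar\phi F_*].
$$
Lemma \ref{lem:ustat} constructs unbiased estimators $\hat M_1,\hat M_2,\hat M_3$ under Assumption \ref{assn:scope}. For $K\geq3$, let $\hat\theta$ be a measurable solution of
\begin{equation}\label{eq:estimator}
\min_{\tilde\theta\in\Theta}\ \delta_1\|\hat M_2(\tilde\theta)\|+\|\hat M_3(\tilde\theta)\|\quad\text{subject to}\quad\|\hat M_1(\tilde\theta)\|\leq2\sqrt{\delta_1},
\end{equation}
or a fixed point of $\Theta$ if the constraint is infeasible. For $K=2$, let $\hat\theta$ minimize $\|\hat M_3\|$ over $\Theta$. Let $\hat\tau$ be the integrated MTE implied by $\hat\theta$.

\begin{theorem}[Attainability]\label{thm:upper}
Suppose that Assumptions \ref{assn:dgp}, \ref{assn:policy}, and \ref{assn:scope} hold. If $K\geq3$, then for all large $n$ and all $P\in\mathcal P$,
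$$
E_{P^n}\Big[\sup_x|\hat\tau(x)-\tau(x)|\Big]\leq Cr_n
\qquad\text{and}\qquad
E_{P^n}\Big[\sup_{G\in\mathcal G}W(G)-W(\hat G_{hybrid})\Big]\leq Cr_n.
$$
If $K=2$, both bounds hold with $n^{-1/2}$ in place of $r_n$.
\end{theorem}

Appendix \ref{app:upper} gives the proof. When $K=2$, the contrast $F_*$ reduces to a conditional moment restriction that does not involve the propensity score. This is close to the rescaling of potential outcomes used by \citet{ax}. The two theorems combine as follows.

\begin{corollary}[Minimax Regret]\label{cor:rate}
Suppose that Assumptions \ref{assn:dgp} and \ref{assn:policy} hold with $\bar C\geq C_0$.
\begin{enumerate}
\item[(i)] $R_n=O(n^{-1/2})$ if and only if $K=2$ or $s\geq d/6$.
\item[(ii)] If $K\geq3$ and $s<d/6$, then $R_n^\circ\asymp n^{-5s/(4s+d)}$. If also $s\leq1$, then $R_n\asymp n^{-5s/(4s+d)}$.
\end{enumerate}
\end{corollary}

\subsection{Comparison with the classical rate}\label{sec:classical}

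For $s<d/4$, the rate $r_n$ is faster than $n^{-4s/(4s+d)}$. The next proposition shows that this gain relies on the slope condition and on the integration of the MTE.

\begin{proposition}\label{prop:classical}
Let $K\geq2$ and $s<d/4$, and suppose that Assumptions \ref{assn:dgp} and \ref{assn:policy} hold with $\bar C\geq C_0$. The following hold for all large $n$.
\begin{enumerate}
\item[(i)] If $\mathcal P$ is enlarged by dropping the condition on $\mu_0'(1)$, then $R_n^\circ\geq cn^{-4s/(4s+d)}$.
\item[(ii)] On $\mathcal P$ itself, every estimator of the MTE satisfies
$$
\sup_{P\in\mathcal P}E_{P^n}\Big[\int_0^1|\widehat{MTE}(u,0)-MTE(u,0)|du\Big]\geq cn^{-4s/(4s+d)}.
$$
\end{enumerate}
\end{proposition}

The proof, in Appendix \ref{app:classical}, is a standard single-scale argument in the manner of \citet{robins09}. By part (ii), one cannot reach $r_n$ by bounding regret with the estimation error of the whole MTE curve.

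\section{Conclusion}\label{sec:conclusion}

A nonparametric first stage limits welfare analysis even when the treatment effects are parametric. For polynomial response functions with $K\geq3$, under Assumptions \ref{assn:dgp} and \ref{assn:policy}, no rule improves on the regret rate $n^{-1/2}\vee n^{-5s/(4s+d)}$. An EWM rule attains this rate under Assumption \ref{assn:scope}, so that the threshold for root-$n$ regret is $s=d/6$ in every dimension. The exact rate for $1<s<d/6$ with an unknown design density remains open, as does adaptation to $s$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For a candidate $\tilde\theta\in\Theta$, let $e=\|\tilde\theta-\theta\|$ and define the polynomials
\begin{align*}
e_1(u,x)&=ux'(\beta_1-\tilde\beta_1)+g_1(u)-\tilde g_1(u),\\
e_0(u,x)&=(1-u)x'(\beta_0-\tilde\beta_0)+g_0(u)-\tilde g_0(u),\\
e_*(u,x)&=c_{02}(u)e_1(u,x)-c_{12}(u)e_0(u,x).
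\end{align*}
The map $\theta-\tilde\theta\mapsto(e_0,e_1)$ is linear and injective, so $e\asymp\|e_0\|+\|e_1\|$. By \eqref{eq:g} and Taylor's formula,
\begin{equation}\label{eq:N}
N_j=\bar N_j+e_j(\nu,X),\qquad\bar N_j=\sum_{k=2}^Kc_{jk}\zeta^k.
\end{equation}

\begin{proof}[Proof of the theorem]
Let $\tilde\tau$ be the integrated MTE under $\tilde\theta$. Then $\tau(x)-\tilde\tau(x)=e_1(1,x)-e_0(0,x)$. Since $e_1(0,x)=e_0(1,x)=0$, we have
$$
e_*(1,x)=-\tfrac12\tilde\mu_0'(1)e_1(1,x),\qquad e_*(0,x)=-\tfrac12\tilde\mu_1'(0)e_0(0,x).
$$
The slope condition in the definition of $\Theta$ gives
\begin{equation}\label{eq:tau}
\sup_x|\tilde\tau(x)-\tau(x)|\leq C\|e_*\|.
\end{equation}

The polynomial $c_{12}$ has bounded coefficients, and $|c_{12}(0)|\geq1/(2\bar C)$. A product of nonzero polynomials is nonzero. By compactness, $\|c_{12}^3f\|\geq c\|f\|$ for $f\in\{e_0,e_1,e_*\}$. All of $e_j$, $c_{12}^3e_j$, and $c_{12}^3e_*$ are affine in $x$ and have degree at most $5K$ in $u$, so they lie in the span of $\phi$.

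Suppose that $K\geq3$. Lemmas \ref{lem:rank} and \ref{lem:expansion} give, uniformly over $\Theta$,
\begin{align}
e&\leq C\big(\|M_1(\tilde\theta)\|+\delta_1\big),\label{eq:id1}\\
e&\leq C\big(\|M_2(\tilde\theta)\|+\delta_2^2+\delta_1e+e^2\big),\label{eq:id2}\\
\|e_*\|&\leq C\big(\|M_3(\tilde\theta)\|+r_n+\delta_1e+e^2\big).\label{eq:id3}
\end{align}
At the true parameter, Lemma \ref{lem:expansion} gives $\|M_1(\theta)\|\leq C\delta_1$, $\|M_2(\theta)\|\leq C\delta_2^2$, and $\|M_3(\theta)\|\leq Cr_n$.

Let $\Xi=\sup_\Theta\sum_{l=1}^3\|\hat M_l-M_l\|$. By Lemma \ref{lem:ustat} and \eqref{eq:tuning}, $E[\Xi^2]\leq Cr_n^2$. The event $\Xi>\sqrt{\delta_1}$ thus has probability at most $Cr_n^2/\delta_1\leq Cr_n$, and the error of $\hat\tau$ is always bounded. Consider the complementary event, with $n$ large, and take $\tilde\theta=\hat\theta$. The true $\theta$ is feasible in \eqref{eq:estimator}. Hence $e\leq C\sqrt{\delta_1}$ by \eqref{eq:id1}, and
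$$
\delta_1\|M_2(\hat\theta)\|+\|M_3(\hat\theta)\|\leq C(r_n+\Xi).
$$
The last two terms of \eqref{eq:id2} can be absorbed into its left side, which gives $e\leq C(r_n+\Xi)/\delta_1$. Then \eqref{eq:id3} gives
$$
\|e_*\|\leq C(r_n+\Xi)+C(r_n+\Xi)^2/\delta_1^2.
$$
The right side has expectation at most $Cr_n$ by \eqref{eq:tuning}. With \eqref{eq:tau}, this proves the first claim for $K\geq3$.

Suppose that $K=2$. Then $c_{02}$ and $c_{12}$ are constants, and \eqref{eq:N} gives $F_*=c_{12}^3e_*(\nu,X)$ exactly. In particular, $M_3(\theta)=0$. By \eqref{eq:local} below, $\omega\|\bar\phi-\phi(\nu,X)\|\leq C\delta_1$. Lemma \ref{lem:rank} then gives $\|M_3(\tilde\theta)\|\geq(c-C\delta_1)\|e_*\|$. For large $n$, it follows that $\|e_*\|\leq C\Xi$ at $\hat\theta$. Since $k_2=k_1\leq n$, we have $E[\Xi^2]\leq C/n$, and the first claim follows from \eqref{eq:tau}.

Finally, as in \citet[Corollary 2]{su}, the definition of $\hat G_{hybrid}$ implies
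$$
\sup_{G\in\mathcal G}W(G)-W(\hat G_{hybrid})\leq\sup_x|\hat\tau(x)-\tau(x)|+2\sup_{G\in\mathcal G}\big|(E_n-E)[1\{Z\in G\}\tau(X)]\big|.
$$
The last supremum has expectation at most $C\sqrt{v/n}$ by the maximal inequality for bounded VC-subgraph classes \citep[Lemma A.4]{kt}. This proves the second claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:classical}}\label{app:classical}

\begin{proof}
We use distributions of the form in Step 1 of the proof of Theorem \ref{thm:lower}. Let $\sigma=s/d<1/4$. Partition $[0,1]^d$ into $k\geq n$ cubes of side $h$, where $k\asymp n^{2/(1+4\sigma)}$. Let $S$ be the set of points at distance at least $h/(4d)$ from their boundaries. Put $\varepsilon=c_0h^{2s}\asymp n^{-4s/(4s+d)}$, and let $\gamma$ assign independent symmetric signs to the cubes.

Under the null, $\nu=\nu_0$. Under the alternative, $\nu=\nu_0+\sqrt{\varepsilon\chi(\nu_0)}\,\gamma$ on $S$, where $\chi$ is specified below. By Lemma \ref{lem:admissible}, $\sqrt\varepsilon\gamma$ has an extension with norm at most $C\sqrt{c_0}$. The factor $\sqrt{\chi(\nu_0)}$ is smooth, so the alternative is admissible for small $c_0$.

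For part (i), take $\chi(u)=u$, $\mu_0\equiv\frac12$, and $\mu_1(u)=\frac12+\frac14(u-\frac12)\pm\varepsilon/16$, with the plus sign under the null. Then $\tau\equiv\pm\varepsilon/16$. Averaging over $\gamma$ leaves $g_0$ unchanged and adds $\varepsilon\nu_0/8$ to $g_1$, which offsets the change of sign.

For part (ii), take $\chi(u)=u(1-u)$, $\mu_1(u)=\frac12+b(u-\frac12)$, and $\mu_0(u)=\frac12-b(u-\frac12)$. Set $b=(1-\varepsilon)/4$ under the null and $b=1/4$ under the alternative. Then $g_1=u/2-b\chi/2$ and $g_0=(1-u)/2-b\chi/2$. The average of $\chi(\nu)$ over $\gamma$ is $(1-\varepsilon)\chi(\nu_0)$, which offsets the change in $b$. The two MTE curves are at $L^1$ distance $\varepsilon/8$.

In both parts, a cube with one sample point has the same response distribution under the two hypotheses. In a cube with $N\geq2$ points, the response probabilities differ by at most $C^N\varepsilon$, because the terms linear in $\gamma$ average to zero. As in Step 5,
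$$
H^2\leq Ck(n/k)^2\varepsilon^2\leq Cc_0^2.
$$
For small $c_0$, part (i) follows from \eqref{eq:testing}. Part (ii) follows from the same bound on total variation and the triangle inequality.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:poly}
Fix a degree and numbers $b,b'>0$. There is $c>0$ such that $\int f^2p\geq c\|f\|^2$ for every polynomial $f$ of at most that degree and every measurable $p$ on $[0,1]^d$ with $0\leq p\leq b$ and $\int p\geq b'$.
\end{lemma}
\begin{proof}
The zero set of a nonzero polynomial has volume zero. By compactness of $\{\|f\|=1\}$, there is $\epsilon>0$ such that $\{|f|\leq\epsilon\}$ has volume at most $b'/(2b)$ whenever $\|f\|=1$. For such $f$, we have $\int f^2p\geq\epsilon^2b'/2$.
\end{proof}

\begin{lemma}\label{lem:admissible}
Let $S\subset[0,1]^d$ be closed with volume at least $1/2$. The following hold with constants that depend only on $(d,s,K)$.
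\begin{enumerate}
\item[(i)] If $t:S\to\mathbb R$ satisfies $|t|\leq b$ and $|t(z)-t(z')|\leq b\|z-z'\|^s$, then $t$ has an extension with $\|t\|_{\mathcal C^s}\leq Cb$.
\item[(ii)] Let $Z$ be uniform on $S$, and let $\nu=\nu_0+t$ with $\|t\|_{\mathcal C^s}\leq c$. Then $1/4\leq\nu\leq3/4$, and Assumption \ref{assn:dgp} (ii)--(iii) hold for $\bar C\geq C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Whitney's extension theorem in the form of \citet[Chapter VI, Theorem 4]{stein}. Suppose that a jet $(t^{(\alpha)})_{|\alpha|\leq\underline s}$ on a closed set is bounded by $b$, and that the Taylor remainder of each $t^{(\alpha)}$ is bounded by $b\|z-z'\|^{s-|\alpha|}$. The theorem gives an extension with norm at most $Cb$, where $C$ does not depend on the set. Part (i) is the case in which $t^{(0)}=t$ and all other components are zero.

For part (ii), the density is at most two and $1/3\leq\nu_0\leq2/3$. The components of $\phi(\nu_0(z),x)$ are linearly independent polynomials in $z$. Lemma \ref{lem:poly} therefore bounds the smallest eigenvalue from below when $t=0$, uniformly over $S$. Adding $t$ changes the matrix by at most $C\sup|t|$.
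\end{proof}

\begin{lemma}\label{lem:rank}
Under Assumption \ref{assn:dgp}, every $f$ in the span of $\phi$ satisfies
$$
\|E[\omega\phi(\nu,X)f(\nu,X)]\|\geq c\|f\|.
$$
\end{lemma}
\begin{proof}
Fix $b'>0$. The cubes of partition $i$ with probability below $b'/k_i$ have total probability at most $b'$. On every other cube, Lemma \ref{lem:poly}, applied after rescaling, gives $\Delta_i\geq c(b')>0$. Thus $\omega\geq c(b')^{10K+1}$ outside an event of probability $2b'$. Since $\phi(\nu,X)$ is bounded, Assumption \ref{assn:dgp} (iii) and a small choice of $b'$ give $\lambda_{\min}(E[\omega\phi\phi'])\geq c$.
\end{proof}

\begin{lemma}\label{lem:expansion}
Suppose that Assumption \ref{assn:dgp} holds with $K\geq3$. Write $\phi$, $e_j$, and $e_*$ for their values at $(\nu(Z),X)$. Uniformly over $\mathcal P$ and $\Theta$,
\begin{align*}
E[\omega\bar\phi N_j]&=E[\omega\phi\,e_j]+O(\delta_1),\\
E[\omega\bar\phi F_j]&=E[\omega\phi\,c_{12}(\nu)^3e_j]+O(\delta_2^2+\delta_1e+e^2),\\
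E[\omega\bar\phi F_*]&=E[\omega\phi\,c_{12}(\nu)^3e_*]+O(r_n+\delta_1e+e^2).
\end{align*}
\end{lemma}
\begin{proof}
Fix a fine cube $B$ of positive probability and the coarse cube $A\supset B$. Let $\|f\|_A$ be the $\mathcal C^s$ norm of $f$ after rescaling $A$ to $[0,1]^d$. It satisfies $\|fg\|_A\leq C\|f\|_A\|g\|_A$.

The remainder $\nu^\sharp$ of the Taylor polynomial of $\nu$ of degree $\underline s$ at the center of $A$ has $\|\nu^\sharp\|_A\leq C\delta_1$. On $A$, we have $\zeta=\nu^\sharp-\Pi_1\nu^\sharp$, $\|\Sigma_1^{-1}\|\leq C/\Delta_1$, and $\Delta_1\leq C$. Hence, for every $K\geq2$,
\begin{equation}\label{eq:local}
\|\zeta\|_A\leq C\delta_1/\Delta_1,\qquad\|\bar\nu\|_A\leq C/\Delta_1.
\end{equation}
A second Taylor expansion shows that any $f$ is within $C(\delta_2/\delta_1)\|f\|_A$ of a polynomial of degree at most $\underline s$ on $B$. Since $\Pi_2$ is an orthogonal projection under the conditional law on $B$,
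\begin{equation}\label{eq:projection}
\big|E[f(g-\Pi_2g)\mid B]\big|=\big|E[(f-\Pi_2f)(g-\Pi_2g)\mid B]\big|\leq C(\delta_2/\delta_1)^2\|f\|_A\|g\|_A.
\end{equation}

Every expression below has total degree at most $10K$ in $(\bar\nu,\zeta)$. By \eqref{eq:local}, each bound therefore holds up to a factor $C\Delta_1^{-10K}$, which we suppress because it is absorbed by $\omega$. With this convention, $\bar\phi$ and the $c_{jk}$ have norm $\|\cdot\|_A$ of order one, $\zeta$ has norm of order $\delta_1$, and $\bar N_j$ has norm of order $\delta_1^2$. Also $|e_j|\leq Ce$. Replacing $\bar\nu$ by $\nu$ in $\bar\phi$ and the $c_{jk}$ changes their values by $O(\delta_1)$. The first expansion now follows from \eqref{eq:N}.

We simplify $E[\bar\phi F_j\mid B]$ in three steps. First, replace $N_1$ by $\bar N_1$ in the last two terms of \eqref{eq:F}. Since $\Pi_2$ is a contraction, the Cauchy--Schwarz inequality bounds the error by $O(\delta_1e+e^2)$. Second, delete $\Pi_2$ from the three terms in which it appears. By \eqref{eq:projection}, the respective errors are
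$$
O(\delta_2^2),\qquad O(\delta_1\delta_2^2),\qquad O(\delta_1^2\delta_2^2).
$$
After these two steps, $F_j$ has become $c_{12}^3e_j$ plus
$$
c_{12}^3(\bar N_j-c_{j2}\zeta^2)-c_{12}^2c_{j3}\zeta\bar N_1-(c_{12}c_{j4}-c_{13}c_{j3})\bar N_1^2.
$$
This is a polynomial in $\zeta$ with no terms of degree below three. The coefficient of $\zeta^3$ is $c_{12}^3c_{j3}-c_{12}^2c_{j3}c_{12}=0$. The coefficient of $\zeta^4$ is
$$
c_{12}^3c_{j4}-c_{12}^2c_{j3}c_{13}-(c_{12}c_{j4}-c_{13}c_{j3})c_{12}^2=0.
$$
The polynomial is therefore $O(\delta_1^5)$. Third, replace $\bar\nu$ by $\nu$ in $\bar\phi c_{12}^3e_j$, with an error $O(\delta_1e)$. Multiply by $\omega$, which is constant on $B$, and average over $B$. With \eqref{eq:tuning}, this gives the second expansion.

In $F_*=c_{02}F_1-c_{12}F_0$, the terms with $\zeta\,\Pi_2\zeta$ cancel identically. The same three steps apply without the error $O(\delta_2^2)$, and they give the third expansion.
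\end{proof}

\begin{lemma}\label{lem:ustat}
Under Assumptions \ref{assn:dgp} and \ref{assn:scope}, for large $n$ there are unbiased estimators $\hat M_l(\tilde\theta)$ of $M_l(\tilde\theta)$, polynomial in $\tilde\theta$, such that
$$
E\Big[\sup_\Theta\|\hat M_l-M_l\|^2\Big]\leq Ck_2/n^2,\qquad l=1,2,3.
$$
They depend on the distribution of $Z$ only in case (c).
\end{lemma}
\begin{proof}
Let $O=(Y,D,Z)$, and let $\tilde O$ be an independent copy. Recall that $\zeta=E[D-\bar\nu\mid Z]$. Each coordinate of $M_l$ is a polynomial in $\tilde\theta$ of bounded degree. Its coefficients are fixed finite linear combinations of quantities of the forms
$$
E[\omega(Z)\bar\nu(Z)^if(O)]\qquad\text{and}\qquad
E[\omega(Z)\Pi_2(Z,\tilde Z)\bar\nu(Z)^i\bar\nu(\tilde Z)^{i'}f(O)\tilde f(\tilde O)],
$$
where $f$ and $\tilde f$ are known bounded functions and $i+i'\leq10K$. In the first form, set $i'=0$. Since $\Theta$ is bounded, it suffices to estimate each such quantity without bias and with variance at most $Ck_2/n^2$.

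The points $Z$ and $\tilde Z$ lie in the same coarse cube $A$ whenever $\Pi_2(Z,\tilde Z)\neq0$. Write
$$
\omega\,\bar\nu(Z)^i\bar\nu(\tilde Z)^{i'}=\big(\Delta_1\bar\nu(Z)\big)^i\big(\Delta_1\bar\nu(\tilde Z)\big)^{i'}\Delta_1^{10K-i-i'}\Delta_2.
$$
For $z\in A$, Cramer's rule gives
$$
\Delta_1\bar\nu(z)=\pi_1(z)'\,\mathrm{adj}(\Sigma_1)\,k_1E[\pi_1(Z)D1\{Z\in A\}].
$$
Thus $\Delta_1\bar\nu(z)$ and $\Delta_1$ are polynomials, with known bounded coefficients, in integrals $k_1E[f^\dagger(O)1\{Z\in A\}]$ of known bounded functions $f^\dagger$. In each monomial, represent every such integral by its own independent observation.

It remains to handle $\Delta_2$ in the first form and $\Delta_2\Pi_2$ in the second. In cases (a) and (d), the two partitions coincide, and we use Cramer's rule again. In case (c), both are known, with $\Delta_2\leq C$ and $|\Delta_2\Pi_2(z,\tilde z)|\leq Ck_21\{\tilde z\in A_2(z)\}$. In case (b), $\pi_2\equiv1$. Then $\Delta_2\Pi_2(z,\tilde z)=k_21\{\tilde z\in A_2(z)\}$ is known, and $\Delta_2(z)$ is its expectation over one further observation.

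In every case, we obtain a bounded number of expectations of known kernels. Each kernel depends on a bounded number $q$ of observations and is bounded by $Ck_1^{q-1}(k_2/k_1)^\iota$, where $\iota\in\{0,1\}$. It vanishes unless all $q$ points share a coarse cube and, if $\iota=1$, the first two share a fine cube. We estimate its expectation by the average over all ordered $q$-tuples of distinct observations.

Disjoint tuples are independent. The fraction of pairs of tuples that share exactly $b\geq1$ observations is at most $Cn^{-b}$. For such a pair, both kernels are nonzero only if all $2q-b$ points share a coarse cube and the first tuple meets its fine constraint. By the bound on the density, this has probability at most $Ck_1^{-(2q-b-1)}(k_1/k_2)^\iota$. The absolute expectation of the product of the kernels is thus at most $Ck_1^{b-1}k_2/k_1$. The mean of each kernel is bounded. Since $k_1\asymp n$, the variance is at most
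$$
C\sum_{b=1}^qn^{-b}k_1^{b-1}\frac{k_2}{k_1}\leq C\frac{k_2}{n^2}.
$$
This completes the proof.
\end{proof}

\end{document}
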